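\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Consensus-Based Dantzig-Wolfe Decomposition\\ in a Nearly Optimal Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dantzig-Wolfe decomposition divides a linear program with $N$ blocks and $m$ linking rows among $N$ agents. El Tonbari and Ahmed showed that its master problem can be handled by consensus ADMM, and they bounded the resulting feasibility violation and optimality gap. Their bounds grow with $N$, $m$ and the size of the dual solution, and come with no iteration count. In this paper, we give a consensus-based algorithm which needs $O(\sqrt d\,\epsilon^{-1}\log^7(2mNd/\epsilon))$ rounds of communication, where $d$ is the dimension of the largest single block. It satisfies every linking row, and attains the optimal cost, up to a fraction $\epsilon$ of a given bound on the activity of that row or cost at an optimal solution. The blocks are arbitrary polytopes, the data may have any signs, and no bound on the dual solution is used. We also prove that the rate $\sqrt d/\epsilon$ is optimal, up to logarithmic factors, among deterministic protocols with messages of comparable length.
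\end{abstract}

\section{Introduction}
\subsection{Dantzig-Wolfe Decomposition}
We study block-angular linear programs
\begin{equation}\label{P}\tag{$P$}
z^*=\min\Big\{\sum_{n=1}^N c_n^\top x_n:\ \sum_{n=1}^N A_nx_n=t,\quad x_n\in X_n,\ n=1,\dots,N\Big\},
\end{equation}
with $m$ linking rows, where the polytope $X_n$ belongs to agent $n$. Dantzig-Wolfe decomposition \cite{dw} writes each $x_n$ as a convex combination of extreme points, called columns. A master problem chooses the combination, and agents supply new columns by minimizing linear functions over their blocks.

El Tonbari and Ahmed \cite{ea} introduced a consensus-based version, CDWD, in which the columns stay with the agents. The dual of the restricted master is solved by the Alternating Direction Method of Multipliers (ADMM). Their main result \cite[Theorems 1 and 2]{ea} states that the recovered solution $\hat x$ and its cost $\hat z$ satisfy
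\begin{equation}\label{eq:old}
\Big\|\sum_n A_n\hat x_n-t\Big\|\le N\epsilon_p,\qquad
-\epsilon_0-\gamma\epsilon_d-mMN\epsilon_p\le \hat z-z^*\le 2\gamma\epsilon_d+mMN\epsilon_p .
\end{equation}
Here $\epsilon_p$ and $\epsilon_d$ are the ADMM tolerances, $\epsilon_0$ is the suboptimality of the last dual iterate, and $M$ bounds the dual variables. The constant $\gamma$ is $\sum_n\|A_n\|_FL_n$, where $L_n$ bounds the norm of the points of $X_n$.

\subsection{Motivation}
The bounds \eqref{eq:old} describe the solution once the tolerances have been met. They do not say how many rounds of communication this takes. They also require $\epsilon_p$ to shrink like $1/(mMN)$ for a fixed gap, and $M$ can be exponential in the size of the data.

Decomposition is most attractive when there are many agents and many linking rows, while each agent has a problem of moderate size. In this regime one would like the number of rounds to be governed by the size of one block. One would also like the error in each row to be small on the scale of that row. The experiments of \cite{ea} use such a measure, namely the largest violation relative to the right-hand side.

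\subsection{Contribution}
Let $d$ bound the dimension of each block. Let $g_0,\dots,g_m>0$ be known numbers such that some optimal solution $x^*$ satisfies
\begin{equation}\label{eq:scales}
\sum_n|c_n|^\top|x_n^*|\le g_0,\qquad \sum_n\big(|A_n|\,|x_n^*|\big)_j\le g_j,\quad j=1,\dots,m,
\end{equation}
where absolute values are entrywise. If the variables and row $j$ are nonnegative and $t_j>0$, one can take $g_j=t_j$. Every instance has valid scales with $\|(g_1,\dots,g_m)\|\le\gamma$, as explained in Section \ref{sec:prelim}.

We propose an envelope-based Dantzig-Wolfe decomposition (EDWD) algorithm. For any $\epsilon\in(0,1]$ it stops after
\begin{equation}\label{eq:rounds}
O\Big(\frac{\sqrt d}{\epsilon}\,\log^7\frac{2mNd}{\epsilon}\Big)
\end{equation}
rounds with points $\hat x_n\in X_n$ such that, for every optimal multiplier $\pi^*$ of the linking rows,
\begin{equation}\label{eq:new}
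\Big|\Big(\sum_nA_n\hat x_n-t\Big)_j\Big|\le\epsilon g_j\quad(j=1,\dots,m),\qquad
-\epsilon\sum_{j=1}^m|\pi_j^*|g_j\le\hat z-z^*\le\epsilon g_0
\end{equation}
(Theorems \ref{thm:feas} and \ref{thm:gap}). For small enough $\epsilon$, these inequalities imply those in \eqref{eq:old}. Neither the number of rounds nor the upper bound on the cost involves $M$, and $N$ and $m$ enter only through a logarithm. As in CDWD, the agents keep their columns and solve local convex quadratic programs, and the coordinator needs only sums of vectors of length $O(m)$.

We then prove a matching lower bound (Theorem \ref{thm:lower}). Deterministic protocols with messages of bounded length need $\sqrt d/\epsilon$ rounds up to logarithmic factors, even if the agents and the coordinator have unlimited computing power.

Our guarantees concern a modified algorithm, and we make no new claim about CDWD itself. We count communication and not local work. The constants in the analysis are large, and we report no experiments.

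\subsection{Prior Work}
Dual consensus ADMM for coupled problems is studied in \cite{chw,brgl}, and ADMM has an ergodic $O(1/K)$ rate after $K$ iterations \cite{hy}. This estimate is Euclidean. Its constant involves $\|\pi^*\|$ and $(N\sum_n\|A_n(x_n^*-x_n^0)\|^2)^{1/2}$, and the latter can be of order $\sqrt{Nm}$ when every $g_j$ is one. Cutting-plane methods \cite{vaidya} applied to the dual depend only logarithmically on $1/\epsilon$, but take a number of rounds proportional to $m$. They remain preferable when $m$ is small and the accuracy is high.

Row-wise relative errors are standard in fractional packing. The bounds of Plotkin, Shmoys and Tardos \cite{pst} are proportional to $\epsilon^{-2}$ and to the width, which is the largest possible relative load of a row. Grigoriadis and Khachiyan \cite{gk} need about $\min\{N,m\}$ coordination steps at fixed accuracy. The closest result for general blocks is due to Bienstock and Iyengar \cite{bi}. They also solve separable quadratic programs, and need $O(\epsilon^{-1}\sqrt{\kappa Nd\log m})$ of them over the product of the blocks, where $\kappa$ bounds the number of nonzeros in a row. Up to logarithms, \eqref{eq:rounds} removes the factor $\sqrt{\kappa N}$, and it applies to signed equations.

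More is known when the blocks are intervals or rays. Area convexity gives width-dependent $1/\epsilon$ rates \cite{sherman,bsw,jt}, and width-independent parallel methods for mixed packing and covering appear in \cite{young,mrwz}. Diakonikolas and Kornowski \cite{dk} recently obtained a width-independent $1/\epsilon$ rate for explicit packing and covering programs. Applying these methods to a master problem requires all its columns, and the logarithm of their number can already be of order $d$. We know of no earlier bound of the form \eqref{eq:rounds} for general blocks.

Several of our ingredients are borrowed. The price update is the predictor-corrector step of Chen and Teboulle \cite{ct}. Diagonal proximal terms built from the absolute constraint matrix appear in \cite{pc,sherman}. Exponential weights on loads that only increase come from \cite{young,bn}. Our padding step resembles the uniform term added to the resistances in \cite{ckmst}, which also turns a Euclidean estimate into a coordinatewise one. The lower bound uses pointer chasing \cite{nw} and the idea of hiding a relevant subinstance among decoys \cite{anrw}. The lower bounds of \cite{gk,ky} apply to restricted classes of price-directive methods.

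Section \ref{sec:prelim} normalizes the problem, and Section \ref{sec:admm} recalls the ADMM iteration that we modify. Section \ref{sec:alg} presents EDWD and its error bounds. Section \ref{sec:lower} contains the lower bound.

\section{Preliminaries}\label{sec:prelim}
Inequalities and maxima of vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $(a)_+=\max\{a,0\}$. Logarithms are natural unless a base is shown. We assume that \eqref{P} is feasible and fix $x^*$ as in \eqref{eq:scales}. One valid choice is
\[
g_0=\sum_n\|c_n\|L_n,\qquad g_j=\sum_n\|\text{row $j$ of }A_n\|\,L_n,
\]
for which the triangle inequality gives $\|(g_1,\dots,g_m)\|\le\gamma$. Zero rows can be deleted, and any $g_0>0$ is valid for a zero objective.

We assume that $X_n\subseteq\mathbb R_+^{d_n}$ with $d_n\le d$. A general block can be replaced by
\[
\{(x^+,x^-)\in[0,L_n]^{2d_n}:x^+-x^-\in X_n\},
\]
which doubles $d$ and preserves \eqref{eq:scales}. We project out variables that occur neither in the objective nor in a linking row. A large block that meets only $m_n$ linking rows can also be replaced by its image under the positive and negative parts of $A_n$ and $c_n^\top$. This preserves \eqref{eq:scales} and leaves at most $2m_n+2$ coordinates.

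Our algorithm starts from zero, so we treat the convexity constraints of the master problem as rows. Let
\[
Y_n=\{(\lambda x,\lambda):x\in X_n,\ 0\le\lambda\le1\},\qquad D=d+1,\qquad J=m+N+1.
\]
For $y=(y_1,\dots,y_N)$ with $y_n=(x_n,\lambda_n)$, define a matrix $G$ with $J$ rows by
\[
(Gy)_0=\frac1{g_0}\sum_nc_n^\top x_n,\qquad (Gy)_j=\frac1{g_j}\sum_n(A_nx_n)_j\quad(1\le j\le m),\qquad (Gy)_{m+n}=\lambda_n .
\]
Put $\bar t_j=t_j/g_j$ for $1\le j\le m$ and $\bar t_{m+n}=1$. The residuals are $r_j(y)=(Gy)_j-\bar t_j$ for $j\ge1$. The point $y^*$ with blocks $(x_n^*,1)$ satisfies
\begin{equation}\label{eq:normal}
r(y^*)=0,\qquad (|G|y^*)_j\le1\quad(j\ge0).
\end{equation}
In particular $|\bar t_j|\le1$. We index the coordinates of $y$ by $i$ and write $\mathcal I_n$ for those of block $n$, so that $|\mathcal I_n|\le D$. Every column $G_i$ of $G$ is nonzero.

\section{ADMM Overview}\label{sec:admm}
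This section motivates the algorithm and is not used in the proofs. In CDWD, agent $n$ holds a copy $\pi_n$ of the dual vector $\pi$ and a multiplier $\alpha_n$ for the constraint $\pi_n=\pi$. With penalty $\rho$, the optimality conditions of its quadratic program produce a convex combination $x_n^{k+1}$ of its columns such that
\begin{equation}\label{eq:stationary}
A_nx_n^{k+1}=t/N-\alpha_n^k+\rho(\pi^k-\pi_n^{k+1}).
\end{equation}
Set $p=-\pi$ and $\omega=1/(N\rho)$. After the first iteration, eliminating $\alpha_n$ and $\pi_n$ gives the exchange form of ADMM \cite[Section 7.3]{boyd}:
\begin{align*}
\bar p^k&=p^k+\omega\Big(\sum_nA_nx_n^k-t\Big),\\
x_n^{k+1}&\in\operatorname*{argmin}_x\ (c_n+A_n^\top\bar p^k)^\top x+\frac{N\omega}2\|A_n(x-x_n^k)\|^2,\\
p^{k+1}&=p^k+\omega\Big(\sum_nA_nx_n^{k+1}-t\Big).
\end{align*}
The minimization is over the convex hull of the agent's current columns.

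The factor $N$ in the proximal term protects against all agents changing the same row at once. The single weight $\omega$ treats all rows alike, which leads to Euclidean error bounds. We keep the three steps, but adapt a weight for each row and a scale for each variable.

\section{Envelope-Based Dantzig-Wolfe Algorithm}\label{sec:alg}
We describe the algorithm and then bound its feasibility violation and optimality gap.

\subsection{EDWD Algorithm}
For a number $K$ of iterations, set
\begin{equation}\label{eq:params}
\begin{gathered}
T=10+\log(JNDK),\qquad H=100T,\qquad s=\frac1{2T},\qquad \eta=\frac1{6HK},\\
\sigma=HT\sqrt D,\qquad B=2\sigma H^2,\qquad \beta=\sigma B.
\end{gathered}
\end{equation}
Note that $B^2=2\beta H^2$. Given $\epsilon\in(0,1]$, we choose $K$ such that
\begin{equation}\label{eq:K}
K\ge 15BHT^2/\epsilon .
\end{equation}
Since $BHT^2=O(\sqrt d\,T^7)$, there is such a $K$ of order \eqref{eq:rounds}. It satisfies $K\ge\sigma$.

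Each agent maintains its part of an iterate $v^k\ge0$ and of an \emph{envelope} $\theta^k\ge v^k$, which never decreases. The load of the envelope on the rows is $\Theta^k=|G|\theta^k$. Row $j$ has a price $p_j^k$ and a weight
\begin{equation}\label{eq:weights}
\omega_j^k=E_j^k+P_j^k/B,\qquad\text{where}\quad E_j^k=\exp(\Theta_j^k/H),\quad P_j^k=\max_{0\le l\le k}|p_j^l| .
\end{equation}
From predicted prices $\bar p^k$, the agents compute their entries of the reduced cost $\bar c^k=G^\top\bar p^k$ and of $w^k=|G|^\top\omega^k$. The subproblem of agent $n$ is
\begin{equation}\label{QP}\tag{$QP_n$}
\min_{y\in Y_n}\ Q_n^k(y)=\sum_{i\in\mathcal I_n}\Big[\bar c_i^k(y_i-v_i^k)+\frac{\beta w_i^k}{2\theta_i^k}\Big((y_i-v_i^k)^2+H(y_i-\theta_i^k)_+^2\Big)\Big].
\end{equation}
The last term charges the agent for enlarging its envelope. The objective is strictly convex, and we denote its minimizer by $\tilde y_n^k$.

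The agent can solve \eqref{QP} by local column generation \cite{vh}. It minimizes $Q_n^k$ over the convex hull of the origin and its columns $(x,1)$, and uses the gradient at the solution as the cost vector of a pricing problem over $X_n$. Either the solution is optimal or pricing returns a new extreme point, so the process is finite.

A variable whose share $w_i^k\theta_i^k$ is very small could move far outside its envelope in one step. To prevent this, the agent compares
\[
b_n^k=\sum_{i\in\mathcal I_n}w_i^k\theta_i^k\qquad\text{and}\qquad \mu_n^k=\min_{i\in\mathcal I_n}w_i^k\theta_i^k .
\]
If $\mu_n^k$ is too small, it keeps its iterate and enlarges the smallest shares. We call this a \emph{padding step}. Algorithm \ref{alg} gives the details.

\begin{algorithm}[ht]
\caption{EDWD Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Set $v^0=y^0=0$, $\theta_i^0=1/(ND\|G_i\|_1)$ for all $i$, and $p_j^0=0$ for $j\ge1$
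\State Fix the price of the objective at $p_0^k=\bar p_0^k=BJ$ for all $k$
\For{$k=0,\dots,K-1$}
  \State Compute $\omega^k$ from \eqref{eq:weights}, and set $\bar p_j^k=p_j^k+\omega_j^kr_j(v^k)$ for $j\ge1$
  \State Broadcast the weights and predicted prices
  \For{each agent $n$ in parallel}
    \If{$\mu_n^k<b_n^k/(4HD)$}\Comment{padding step}
      \State $y_n^{k+1}=y_n^k$ and $v_n^{k+1}=v_n^k$
      \State $\theta_i^{k+1}=\max\{\theta_i^k,(1+s)\mu_n^k/w_i^k\}$ for $i\in\mathcal I_n$
    \Else\Comment{proximal step}
      \State Find $y_n^{k+1}\in Y_n$ and $v_n^{k+1}\ge0$, both within $\eta\theta_n^k$ of $\tilde y_n^k$ entrywise
      \State $\theta_n^{k+1}=\max\{\theta_n^k,v_n^{k+1}\}$
    \EndIf
  \EndFor
  \State Add the agents' contributions to obtain $r(v^{k+1})$ and $\Theta^{k+1}$
  \State $p_j^{k+1}=p_j^k+\omega_j^kr_j(v^{k+1})$ for $j\ge1$
\EndFor
\State Agent $n$ forms $(\bar x_n,\bar\lambda_n)=\frac1K\sum_{k=1}^Ky_n^k$ and returns $\hat x_n=\bar x_n/\bar\lambda_n$
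\end{algorithmic}
\end{algorithm}

One may take $y_n^{k+1}=v_n^{k+1}=\tilde y_n^k$. The tolerance $\eta$ allows inexact local solves and rounded messages. Row $m+n$ involves only agent $n$, which maintains it locally. After one initial round to compute $\Theta^0$, each iteration is therefore one round with $O(m)$ numbers per agent. An agent reports its contribution to the linking rows, which CDWD also reveals through \eqref{eq:stationary}, and additionally its contribution to the load.

\subsection{Convergence}
We write $\Delta a^k=a^{k+1}-a^k$ for any sequence $a^k$. By construction, $\theta^k$, $\omega^k$ and $w^k$ are positive and nondecreasing, and
\begin{equation}\label{eq:basic}
0\le v^k\le\theta^k,\qquad |y^k-v^k|\le2\eta\theta^k,\qquad \omega_j^k\ge1,\qquad |p_j^k|\le B\omega_j^k .
\end{equation}
The main task is to show that the weights never exceed $e^T$. We first show that the iterates move slowly while this holds. This is where the factor $\sqrt d$ arises.

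\begin{lemma}\label{lem:stable}
Suppose that $k<K$ and $\omega_j^k\le e^T$ for all $j$. Then
\begin{gather*}
\Theta_j^k\le HT,\qquad |\bar c^k|\le2Bw^k,\qquad |\Delta v^k|\le s\theta^k,\\
\Delta\theta^k\le s\theta^k,\qquad \Delta\Theta_j^k\le H/2,\qquad \omega^{k+1}\le e\,\omega^k .
\end{gather*}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:weights}. It gives $|r_j(v^k)|\le HT+1\le B$. Hence $|\bar p_j^k|\le2B\omega_j^k$ for all $j$, which proves the second bound.

Consider a proximal step of agent $n$, and drop the superscript $k$. By \eqref{eq:basic} and $\eta\le1/(6H\sigma)$, the point $y_n\in Y_n$ satisfies
\[
Q_n(y_n)\le\big(4B\eta+2\beta(H+1)\eta^2\big)b_n\le\beta b_n/\sigma^2 .
\]
Let $U^2=\sum_{i\in\mathcal I_n}w_i(\tilde y_i-v_i)^2/\theta_i$. The Cauchy-Schwarz inequality gives
\[
Q_n(\tilde y_n)\ge\tfrac12\beta U^2-2B\sqrt{b_n}\,U .
\]
Since $Q_n(\tilde y_n)\le Q_n(y_n)$ and $B=\beta/\sigma$, we obtain $U\le5\sqrt{b_n}/\sigma$. In a proximal step $w_i\theta_i\ge b_n/(4HD)$, so
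\[
\frac{|\tilde y_i-v_i|}{\theta_i}\le\frac U{\sqrt{w_i\theta_i}}\le\frac{10\sqrt{HD}}\sigma=T^{-3/2}.
\]
As $T^{-3/2}+\eta\le s$, we have $|\Delta v_i|\le s\theta_i$ and hence $\Delta\theta_i\le s\theta_i$. Both inequalities also hold in a padding step, because $\mu_n\le w_i\theta_i$.

It follows that $\Delta\Theta_j^k\le sHT=H/2$ and $|r_j(v^{k+1})|\le2HT+1\le B$. Thus $E_j^{k+1}\le\sqrt e\,E_j^k$ and $\Delta P_j^k\le B\omega_j^k$. Therefore $\omega_j^{k+1}\le(\sqrt e+1)\omega_j^k\le e\,\omega_j^k$.
\end{proof}

Call $\ell\in\{1,\dots,K\}$ \emph{admissible} if $\omega_j^k\le e^T$ for all $j$ and all $k<\ell$. In that case Lemma \ref{lem:stable} gives $\Theta_j^\ell\le2HT$. The next lemma shows that padding is rare and adds little to the envelope. We will use the inequality $x-1\le2\log x$ for $1\le x\le e$.

\begin{lemma}\label{lem:padding}
Let $\ell$ be admissible, and let $\mathcal P_n$ be the set of padding steps $k<\ell$ of agent $n$. Then, for all $i$ and $n$,
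\[
\sum_{k<\ell}\frac{\Delta\theta_i^k}{\theta_i^k}\le4T,\qquad |\mathcal P_n|\le7T^2,\qquad
\sum_{k\in\mathcal P_n}\sum_{i\in\mathcal I_n}w_i^k\Delta\theta_i^k\le\frac{b_n^\ell}{2H}.
\]
\end{lemma}
\begin{proof}
We have $\|G_i\|_1\theta_i^\ell\le\sum_j\Theta_j^\ell\le2HTJ$. Therefore $\theta_i^\ell/\theta_i^0\le2HTJND\le e^{2T}$, and the first sum is at most $2\log(\theta_i^\ell/\theta_i^0)\le4T$.

For $k<\ell$ we have $\|G_i\|_1\le w_i^k\le e^T\|G_i\|_1$, and so $1\le ND\mu_n^k\le e^{3T}$. The sequence $\mu_n^k$ is nondecreasing, and each padding step multiplies it by at least $1+s$. Hence
\[
|\mathcal P_n|\le1+\frac{3T}{\log(1+s)}\le1+3T(2T+1)\le7T^2 .
\]
In a padding step, $\sum_{i\in\mathcal I_n}w_i^k\Delta\theta_i^k\le Ds\mu_n^k$. If $k'$ is the last element of $\mathcal P_n$, the geometric growth of $\mu_n^k$ bounds the sum of these terms by $D(1+s)\mu_n^{k'}$. This is at most $b_n^\ell/(2H)$, since $\mu_n^{k'}<b_n^{k'}/(4HD)$.
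\end{proof}

We now compare the agents' iterates with $y^*$ at the predicted prices.

\begin{lemma}\label{lem:agents}
If $\ell$ is admissible, then
\begin{multline*}
\frac1\beta\sum_{k<\ell}(\bar c^k)^\top(v^{k+1}-y^*)\le3(w^\ell)^\top\theta^\ell+5HT(w^\ell)^\top y^*\\
-H\sum_{k<\ell}(w^k)^\top\Delta\theta^k-\frac12\sum_{k<\ell}\sum_i\frac{w_i^k}{\theta_i^k}(\Delta v_i^k)^2 .
\end{multline*}
\end{lemma}
\begin{proof}
Both sides are sums over the blocks, so we restrict all vectors to one block $n$.

In a proximal step, let $F=\nabla Q_n^k$ and $\tilde y=\tilde y_n^k$. Then
\[
F_i(v^{k+1})=\bar c_i^k+\frac{\beta w_i^k}{\theta_i^k}\big(\Delta v_i^k+H\Delta\theta_i^k\big).
\]
By Lemma \ref{lem:stable} and $|v^{k+1}-\tilde y|\le\eta\theta^k$,
\[
|F(v^{k+1})|\le2\beta Hw^k,\qquad |F(v^{k+1})-F(\tilde y)|\le2\beta H\eta w^k,\qquad 0\le\tilde y\le2\theta^k .
\]
Optimality of $\tilde y$ gives $F(\tilde y)^\top(\tilde y-y^*)\le0$. Consequently
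\begin{align*}
F(v^{k+1})^\top(v^{k+1}-y^*)&\le F(v^{k+1})^\top(v^{k+1}-\tilde y)+\big(F(v^{k+1})-F(\tilde y)\big)^\top(\tilde y-y^*)\\
&\le6\beta H\eta\,(w^k)^\top(\theta^k+y^*)\le\frac\beta K(w^\ell)^\top(\theta^\ell+y^*).
\end{align*}
In a padding step, $\Delta v^k=0$ and $(\bar c^k)^\top(v^{k+1}-y^*)\le2B(w^\ell)^\top(\theta^\ell+y^*)$. Since $2B|\mathcal P_n|\le14T^2B\le\beta$, summing over both kinds of step gives
\begin{multline}\label{eq:split}
\frac1\beta\sum_{k<\ell}(\bar c^k)^\top(v^{k+1}-y^*)\le2(w^\ell)^\top(\theta^\ell+y^*)
+\sum_i\sum_{k<\ell}\frac{w_i^k}{\theta_i^k}\Delta v_i^k\,(y_i^*-v_i^{k+1})\\
+H\sum_i\sum_{k<\ell,\ k\notin\mathcal P_n}\frac{w_i^k}{\theta_i^k}\Delta\theta_i^k\,(y_i^*-v_i^{k+1}).
\end{multline}

Fix a coordinate and omit its index. The numbers $a^k=v^k/\theta^k$ lie in $[0,1]$, and $\Delta v^k/\theta^k\le\Delta a^k+\Delta\theta^k/\theta^k$. Because $w^k$ is nondecreasing, summation by parts gives $\sum_{k<\ell}w^k\Delta a^k\le w^\ell$. With Lemma \ref{lem:padding},
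\begin{equation}\label{eq:part1}
\sum_{k<\ell}\frac{w^k}{\theta^k}\Delta v^k\,y^*\le(1+4T)w^\ell y^* .
\end{equation}
The numbers $u^k=(v^k)^2/\theta^k$ lie in $[0,\theta^\ell]$ and satisfy $2v^{k+1}\Delta v^k/\theta^k\ge\Delta u^k+(\Delta v^k)^2/\theta^k$. Summation by parts gives $-\sum_{k<\ell}w^k\Delta u^k\le w^\ell\theta^\ell$, so
\begin{equation}\label{eq:part2}
-\sum_{k<\ell}\frac{w^k}{\theta^k}\Delta v^k\,v^{k+1}\le\frac12w^\ell\theta^\ell-\frac12\sum_{k<\ell}\frac{w^k}{\theta^k}(\Delta v^k)^2 .
\end{equation}
Finally, if $\Delta\theta_i^k>0$ in a proximal step, then $v_i^{k+1}>\theta_i^k$. By the first and third bounds of Lemma \ref{lem:padding}, the last term of \eqref{eq:split} is at most
\begin{equation}\label{eq:part3}
4HT(w^\ell)^\top y^*-H\sum_{k<\ell}(w^k)^\top\Delta\theta^k+\frac12(w^\ell)^\top\theta^\ell .
\end{equation}
Insert \eqref{eq:part1}--\eqref{eq:part3} in \eqref{eq:split}. The coefficient of $(w^\ell)^\top\theta^\ell$ is $3$, and that of $(w^\ell)^\top y^*$ is $3+4T+4HT\le5HT$.
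\end{proof}

The price updates give an inequality in the opposite direction. Write $r_j^k=r_j(v^k)$.

\begin{lemma}\label{lem:prices}
For $j\ge1$ and $1\le\ell\le K$,
\[
\sum_{k<\ell}\bar p_j^kr_j^{k+1}\ge\frac{B^2}8\big(\omega_j^\ell-2E_j^\ell\big)-\frac12\sum_{k<\ell}\omega_j^k(\Delta r_j^k)^2 .
\]
\end{lemma}
\begin{proof}
Omit $j$. The two price formulas give the identity
\[
\bar p^kr^{k+1}=\frac{(p^{k+1})^2-(p^k)^2}{2\omega^k}-\frac{\omega^k}2(\Delta r^k)^2+\frac{\omega^k}2(r^k)^2 .
\]
Since $p^0=0$,
\[
\sum_{k<\ell}\frac{(p^{k+1})^2-(p^k)^2}{2\omega^k}=\frac{(p^\ell)^2}{2\omega^\ell}+\sum_{k=1}^\ell\frac{(p^k)^2(\omega^k-\omega^{k-1})}{2\omega^k\omega^{k-1}} .
\]
All terms on the right are nonnegative. Consider an index $k$ with $P^k>P^{k-1}$ and $P^k\ge BE^\ell$. Then $|p^k|=P^k\ge B\omega^k/2$, so its term is at least
\[
\frac{B^2}8(\omega^k-\omega^{k-1})\ge\frac B8(P^k-P^{k-1}).
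\]
The increments $P^k-P^{k-1}$ at these indices add up to at least $P^\ell-BE^\ell=B(\omega^\ell-2E^\ell)$.
\end{proof}

\begin{proposition}\label{prop:main}
We have $\omega_j^k\le e^T$ for all $j$ and all $k\le K$. Moreover, $\sum_{k=1}^K(Gv^k-Gy^*)_0\le B$.
\end{proposition}
\begin{proof}
Since $\sum_j\Theta_j^0\le1$, we have $E_j^0\le2$ and $\omega_j^0\le2+J\le e^T$. Thus $\ell=1$ is admissible.

Let $\ell$ be admissible and put $S_\ell=\sum_{k=1}^\ell(Gv^k-Gy^*)_0$. As $r(y^*)=0$,
\[
\sum_{k<\ell}(\bar c^k)^\top(v^{k+1}-y^*)=BJS_\ell+\sum_{j\ge1}\sum_{k<\ell}\bar p_j^kr_j^{k+1}.
\]
We estimate the terms of Lemma \ref{lem:agents} row by row. First, \eqref{eq:normal}, $\Theta_j^\ell\le2HT$ and $11HT\le H^2/8$ give
\[
\beta\big(3(w^\ell)^\top\theta^\ell+5HT(w^\ell)^\top y^*\big)\le11\beta HT\sum_j\omega_j^\ell\le\frac{B^2}{16}\sum_j\omega_j^\ell .
\]
Second, $\Delta\Theta_j^k\le H/2$ implies $\Delta E_j^k\le2\omega_j^k\Delta\Theta_j^k/H$. Hence
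\[
\beta H\sum_{k<\ell}(w^k)^\top\Delta\theta^k=\beta H\sum_j\sum_{k<\ell}\omega_j^k\Delta\Theta_j^k\ge\frac{B^2}4\sum_j(E_j^\ell-2).
\]
Third, the Cauchy-Schwarz inequality gives $(\Delta r_j^k)^2\le\Theta_j^k\sum_i|G_{ji}|(\Delta v_i^k)^2/\theta_i^k$. Since $\Theta_j^k\le\beta$,
\[
\sum_{j\ge1}\omega_j^k(\Delta r_j^k)^2\le\beta\sum_i\frac{w_i^k}{\theta_i^k}(\Delta v_i^k)^2 .
\]
Combining these estimates with Lemmas \ref{lem:agents} and \ref{lem:prices}, we obtain
\[
BJS_\ell+\frac{B^2}8\sum_{j\ge1}(\omega_j^\ell-2E_j^\ell)\le\frac{B^2}{16}\sum_{j\ge0}\omega_j^\ell-\frac{B^2}4\sum_{j\ge0}(E_j^\ell-2).
\]
For the objective row, $\omega_0^\ell-2E_0^\ell\le J$. Adding $B^2/8$ times this inequality cancels all the terms $E_j^\ell$ and leaves
\begin{equation}\label{eq:key}
BJS_\ell+\frac{B^2}{16}\sum_{j\ge0}\omega_j^\ell\le B^2J .
\end{equation}
Now $S_\ell\ge-K(2HT+1)\ge-KB$, so \eqref{eq:key} gives $\sum_j\omega_j^\ell\le16J(1+K)\le e^T$. The first claim follows by induction on $\ell$. The second is \eqref{eq:key} with $\ell=K$.
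\end{proof}

\begin{theorem}[Feasibility Violation]\label{thm:feas}
Let $\epsilon\in(0,1]$, and let $K$ satisfy \eqref{eq:K}. Then EDWD returns points $\hat x_n\in X_n$ such that
\[
\Big|\Big(\sum_{n=1}^NA_n\hat x_n-t\Big)_j\Big|\le\epsilon g_j,\qquad j=1,\dots,m .
\]
\end{theorem}
\begin{proof}
For $j\ge1$, summation by parts gives
\[
\sum_{k=1}^Kr_j^k=\sum_{k<K}\frac{\Delta p_j^k}{\omega_j^k}=\frac{p_j^K}{\omega_j^K}+\sum_{k=1}^K\frac{p_j^k}{\omega_j^k}\Big(\frac{\omega_j^k}{\omega_j^{k-1}}-1\Big).
\]
By \eqref{eq:basic}, Lemma \ref{lem:stable} and Proposition \ref{prop:main}, its absolute value is at most
\[
B\big(1+2\log(\omega_j^K/\omega_j^0)\big)\le B(1+2T).
\]
Let $\bar v$ and $\bar y$ be the averages of $v^k$ and $y^k$ over $k=1,\dots,K$. By \eqref{eq:basic}, $|(G\bar y-G\bar v)_j|\le2\eta HT\le T/K$ for every $j\ge0$. Setting $\delta=3BT/K$ and using Proposition \ref{prop:main} for the objective, we get
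\begin{equation}\label{eq:average}
|r_j(\bar y)|\le\delta\quad(j\ge1),\qquad (G\bar y-Gy^*)_0\le\delta .
\end{equation}
Condition \eqref{eq:K} says that $5HT\delta\le\epsilon$. In particular $\delta\le1/2$.

Row $m+n$ gives $1-\delta\le\bar\lambda_n\le1$. Since $\bar y_n\in Y_n$, the point $\hat x_n$ is well defined and lies in $X_n$. Let $\hat y$ have blocks $(\hat x_n,1)=\bar y_n/\bar\lambda_n$. Then $0\le\hat y-\bar y\le2\delta\bar y\le4\delta\theta^K$, so
\begin{equation}\label{eq:rescale}
|(G\hat y-G\bar y)_j|\le4HT\delta\qquad(j\ge0).
\end{equation}
Thus $|r_j(\hat y)|\le(1+4HT)\delta\le\epsilon$. Multiplying by $g_j$ proves the theorem.
\end{proof}

\begin{theorem}[Optimality Gap]\label{thm:gap}
Under the assumptions of Theorem \ref{thm:feas}, let $\hat z=\sum_nc_n^\top\hat x_n$. For every optimal multiplier $\pi^*$ of the linking rows,
\[
-\epsilon\sum_{j=1}^m|\pi_j^*|g_j\le\hat z-z^*\le\epsilon g_0 .
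\]
\end{theorem}
\begin{proof}
By \eqref{eq:average} and \eqref{eq:rescale}, $(\hat z-z^*)/g_0=(G\hat y-Gy^*)_0\le(1+4HT)\delta\le\epsilon$. For the lower bound, strong duality and $\hat x_n\in X_n$ give
\[
z^*=t^\top\pi^*+\sum_n\min_{x\in X_n}(c_n-A_n^\top\pi^*)^\top x\le\hat z-(\pi^*)^\top\Big(\sum_nA_n\hat x_n-t\Big),
\]
and Theorem \ref{thm:feas} bounds the last term.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We consider deterministic protocols of the following kind. In each round, all agents simultaneously publish strings of $W$ bits. A message may be any function of the agent's data and of all earlier messages. At the end, agent $n$ chooses $\hat x_n\in X_n$ as a function of its data and the transcript. Since all messages are public, the agents can simulate any coordinator. In our instances the objective is zero and $A_n$ and $t$ are public, so only the blocks are private.

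\subsection{Instance Generation}
Fix positive integers $d$ and $W$, and $\epsilon\in(0,1)$. Let $q$ be the least power of two with $q\ge2^{10}d^2W/\epsilon^2$, and put $h=3\log_2q$. Assume that
\begin{equation}\label{eq:range}
d\ge6h^2,\qquad \epsilon\le\frac1{54h^2}.
\end{equation}
Let $L$ be the largest multiple of $h$ not exceeding $\sqrt{d/6}$, and let $S=\lfloor1/(54h^2\epsilon)\rfloor$.

An instance sends one unit of flow through $S$ stages. Each stage hides the next state of the flow behind $L$ binary choices, and lets only $O(h^2\epsilon)$ of the flow go astray.

A \emph{state} is a polynomial of degree at most two over $\mathbb F_q$. We identify the $q^3$ states with the strings in $\{0,1\}^h$, and fix an initial state $a^0$. A \emph{site} is a point $\zeta\in\mathbb F_q^2$, and we write $a\sim\zeta$ if $\zeta$ lies on the graph of $a$. Every state has $q$ sites, and two distinct states share at most two.

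There are $2L$ \emph{roles}. For each stage $\tau\in\{1,\dots,S\}$ and state $a$, role $\nu$ holds a labeled binary tree. Its nodes at level $\ell\in\{1,\dots,L\}$ are the binary strings of length $\ell-1$. Such a node carries
\begin{itemize}
\item an ordered pair $(e_0,e_1)$ of distinct elements of $\{1,\dots,2L\}$, if $\ell<\nu$;
\item a single element $e$ of $\{1,\dots,2L\}$, if $\ell=\nu$;
\item no label, if $\ell>\nu$.
\end{itemize}
A path $\xi\in\{0,1\}^L$ uses the \emph{resource} $(\ell,e_{\xi_\ell})$ at each level $\ell<\nu$, and the resource $(\ell,e)$ at level $\ell=\nu$. Its \emph{exit} is the state formed by its last $h$ bits.

There is one private block for each triple $(\tau,\zeta,\nu)$. It is the convex hull of the origin and of one zero-one column for each pair $(a,\xi)$ with $a\sim\zeta$. This column has $2L^2$ coordinates recording the resources that $\xi$ uses in the tree $(\tau,a)$ of role $\nu$. For $i\le h$ and $o\in\{0,1\}$, it also has an entry coordinate $(i,o)$ indicating that $a_i=o$, and an exit coordinate $(i,o)$ indicating that bit $i$ of the exit is $o$. The dimension is $2L^2+4h\le d$.

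The other blocks are public copies of $[0,1]$. They are slack variables and flows $f_{ab}^\tau$ for all stages $\tau$ and states $a,b$. Write $F_a^\tau=\sum_bf_{ab}^\tau$. The linking rows are the following.
\begin{enumerate}
\item[(R1)] $F_{a^0}^1=1$, $\sum_aF_a^\tau=1$ for all $\tau$, and $F_b^{\tau+1}=\sum_af_{ab}^\tau$ for all $b$ and $\tau<S$.
\item[(R2)] Entry coordinate $(i,o)$ of block $(\tau,\zeta,\nu)$ equals $\sum_{a\sim\zeta,\ a_i=o}F_a^\tau$.
\item[(R3)] For each $(\tau,\zeta)$ and each resource, its total use by the $2L$ blocks $(\tau,\zeta,\nu)$, plus a slack variable, equals $\sum_{a\sim\zeta}F_a^\tau$.
\item[(R4)] For each $(\tau,\zeta)$, the average of exit coordinate $(i,o)$ over the $L$ blocks with $\nu>L$ equals $\sum_{a\sim\zeta}\sum_{b:\,b_i=o}f_{ab}^\tau$.
\end{enumerate}

We call the labels \emph{planted} if there are paths $\xi^1,\dots,\xi^S$, with exits $a^1,\dots,a^S$, that have the following property. For each $\tau$ and $\ell$, consider the node at level $\ell$ on $\xi=\xi^\tau$ in the trees $(\tau,a^{\tau-1})$. There is a permutation $\phi=\phi_{\tau\ell}$ of $\{1,\dots,2L\}$ such that role $\ell$ has label $\phi(\ell)$ at this node, and every role $\nu>\ell$ has
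\begin{equation}\label{eq:plant}
e_{\xi_\ell}=\phi(\nu),\qquad e_{1-\xi_\ell}=\phi(\ell).
\end{equation}

Our family consists of all instances with planted labels. Each is feasible. Indeed, send the unit flow through $a^0,\dots,a^S$, select the column $(a^{\tau-1},\xi^\tau)$ in the blocks of stage $\tau$ at the sites of $a^{\tau-1}$, and select the origin elsewhere. By \eqref{eq:plant}, no resource is used twice at the same stage and site. This solution satisfies \eqref{eq:scales} with every $g_j=2$. Both $N$ and $m$ are polynomial in $q$.

\subsection{Round Complexity}
We first show that an approximate solution identifies the final state.

\begin{lemma}\label{lem:robust}
In a planted instance, let points of the blocks violate each linking row by at most $\delta=2\epsilon$. Then $a^S$ is the only state $b$ with $\sum_af_{ab}^S\ge2/3$.
\end{lemma}
\begin{proof}
Fix a stage $\tau$ and write $a=a^{\tau-1}$, $b=a^\tau$ and $F=F_a^\tau$. The other states carry at most $1+\delta\le2$ units of flow, and each shares at most two sites with $a$. Hence some site $\zeta$ of $a$ satisfies
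\begin{equation}\label{eq:quiet}
\sum_{a'\sim\zeta,\ a'\ne a}F_{a'}^\tau\le4/q\le\delta .
\end{equation}
Write the point of each block $(\tau,\zeta,\nu)$ as a convex combination of its columns and the origin. Let $u_\nu(\ell)$ be the weight of the columns $(a,\xi)$ for which $\xi$ agrees with $\xi^\tau$ in its first $\ell$ bits.

By (R2), the columns whose state agrees with $a$ in the first bit have weight at least $F-\delta$. By (R2) and \eqref{eq:quiet}, those whose state differs from $a$ in any given bit have weight at most $2\delta$. Thus $u_\nu(0)\ge F-2h\delta$.

At level $\ell$, the resource $(\ell,\phi_{\tau\ell}(\ell))$ is used by the columns of role $\ell$ that reach the planted node. By \eqref{eq:plant}, it is also used by the columns of later roles that leave the planted path at this node. So (R3) and \eqref{eq:quiet} give
\[
u_\ell(\ell-1)+\sum_{\nu>\ell}\big(u_\nu(\ell-1)-u_\nu(\ell)\big)\le F+2\delta .
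\]
The left sides telescope when summed over $\ell=1,\dots,L$, and we obtain
\[
\sum_{\nu>L}u_\nu(L)\ge2L(F-2h\delta)-L(F+2\delta)=L\big(F-(4h+2)\delta\big).
\]
By (R4) and \eqref{eq:quiet}, for each $i$ the flow from $a$ to states that agree with $b$ in bit $i$ is at least $F-(4h+4)\delta$. The total flow out of $a$ is $F$, so $f_{ab}^\tau\ge F-h(4h+4)\delta$.

The rows (R1) lose at most another $\delta$ per stage. Therefore $f^S_{a^{S-1}a^S}\ge1-9h^2S\delta\ge2/3$. No other state can receive $2/3$, because the total flow in stage $S$ is at most $1+\delta<4/3$.
\end{proof}

\begin{theorem}[Number of Rounds]\label{thm:lower}
Assume \eqref{eq:range}. Consider a deterministic protocol with $W$-bit messages which, on every planted instance, violates each linking row by at most $\epsilon g_j=2\epsilon$. Its worst-case number of rounds is at least
\[
\frac{SL}h=\Omega\Big(\frac{\sqrt d}{\epsilon\log^3(dW/\epsilon)}\Big).
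\]
\end{theorem}
\begin{proof}
Cut every tree into subtrees of $h$ levels. A \emph{position} specifies a stage, a state and one such subtree. The \emph{table} of a role at a position is its list of labels there. The positions form $R=SL/h$ layers. Outside the last layer, each position has $q^3$ distinct successors, one for each string $\chi\in\{0,1\}^h$ leading through its subtree. At the end of a stage, this successor is the top subtree of state $\chi$ in the next stage.

Suppose that the protocol uses fewer than $R$ rounds. Add empty rounds to make $R$, and extend its message functions arbitrarily to all labelings. Each role determines the blocks of $Sq^2$ agents, which together publish $Sq^2W$ bits per round. The messages and outputs of the agents with public blocks depend only on the transcript.

We construct a transcript and a planted path, one layer per round. After $k$ rounds, we have fixed the tables at the first $k$ positions on the path and have reached a current position. For each role $\nu$ we keep a set $\mathcal A_\nu$ of assignments to its remaining tables, with three properties.
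\begin{enumerate}
\item[(i)] Every assignment in $\mathcal A_\nu$ produces the messages of role $\nu$ in the transcript so far.
\item[(ii)] The set $\mathcal A_\nu$ contains at least a fraction $2^{-k(1+Sq^2W)}$ of all assignments.
\item[(iii)] If $k<R$, the table at the current position of a uniform element of $\mathcal A_\nu$ is within total variation distance $1/(16L)$ of a uniform table.
\end{enumerate}
Initially the current position is the top of the tree $(1,a^0)$, and $\mathcal A_\nu$ contains all assignments.

To perform a round, draw $\chi\in\{0,1\}^h$ uniformly. At the current position, label the nodes along $\chi$ as in the definition of planted labels, using independent uniform permutations. Draw all other labels at this position independently and uniformly. For each single role $\nu$, the resulting table $Z_\nu$ is uniform and independent of $\chi$.

Call $Z_\nu$ \emph{light} if its probability under $\mathcal A_\nu$ is less than half its uniform probability. By (iii), this event has probability at most $1/(8L)$. If $Z_\nu$ is not light, fix it, and retain the assignments that produce the most frequent tuple of messages of role $\nu$ in this round, breaking ties by a fixed rule. The resulting set $\mathcal A_\nu'$ satisfies (i) and (ii) for $k+1$. It is a function of $Z_\nu$ alone.

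Its density is at least $2^{-\Gamma}$, where $\Gamma=2S^2Lq^2W$. By subadditivity of entropy, the relative entropies of its table marginals with respect to the uniform distribution add up to at most $\Gamma$ bits. By Pinsker's inequality, each table at distance more than $1/(16L)$ from uniform contributes at least $1/(128L^2)$. The number of successors at which (iii) would fail for role $\nu$ is therefore at most
\[
128L^2\Gamma\le\frac{q^3}{4L},
\]
where we used $q\ge2^{10}L^4S^2W$. As $\chi$ is independent of $Z_\nu$, it selects such a successor with probability at most $1/(4L)$.

A union bound over the $2L$ roles shows that all three properties are preserved with probability at least $1/4$. In particular, at least two different strings $\chi$ occur in successful outcomes. In each of the first $R-1$ rounds we fix any successful outcome.

At this point the flows returned by the protocol are determined. In the last round, take two successful outcomes with different $\chi$, and complete each by arbitrary elements of its sets $\mathcal A'_\nu$. By (i), this gives two planted instances with the same transcript and the same returned flows. Their final states differ, contradicting Lemma \ref{lem:robust}.
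\end{proof}

EDWD can be run within this model. In a proximal step, the agent chooses
\[
v_i^{k+1}=v_i^k+\eta\theta_i^k\Big\lceil\frac{\tilde y_i^k-v_i^k}{\eta\theta_i^k}\Big\rceil
\]
and publishes the rounded integers. By Lemma \ref{lem:stable} they occupy $O(dT)$ bits. Since $G$ is public, everyone can then compute the envelopes, weights and prices. On our instances $T=O(\log(dW/\epsilon))$, so a sufficiently large $W=O(d\log(d/\epsilon))$ is enough. With this $W$, the upper and lower bounds differ by a power of $\log(d/\epsilon)$ throughout the range \eqref{eq:range}.

\section{Conclusion}
We gave a consensus-based Dantzig-Wolfe algorithm whose number of rounds is, up to logarithms, the square root of the dimension of one block divided by the relative accuracy. It controls every linking row separately and needs no bound on the dual solution. The lower bound shows that this rate cannot be improved, beyond logarithms, by a more powerful coordinator or by more local computation. It remains to reduce the constants and logarithmic factors, to extend the lower bound to randomized protocols, and to test the envelope rule in computations.

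\begin{thebibliography}{99}\small
\bibitem{anrw} N. Alon, N. Nisan, R. Raz, and O. Weinstein. Welfare maximization with limited interaction. In \emph{FOCS}, 2015.
\bibitem{brgl} G. Banjac, F. Rey, P. Goulart, and J. Lygeros. Decentralized resource allocation via dual consensus ADMM. arXiv:1809.07376, 2018.
\bibitem{bi} D. Bienstock and G. Iyengar. Approximating fractional packings and coverings in $O(1/\epsilon)$ iterations. \emph{SIAM J. Comput.}, 35:825--854, 2006.
\bibitem{bsw} D. Boob, S. Sawlani, and D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. arXiv:1909.12387, 2019.
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3:1--122, 2011.
\bibitem{bn} N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. \emph{Math. Oper. Res.}, 34:270--286, 2009.
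\bibitem{chw} T.-H. Chang, M. Hong, and X. Wang. Multi-agent distributed optimization via inexact consensus ADMM. \emph{IEEE Trans. Signal Process.}, 63:482--497, 2015.
\bibitem{ct} G. Chen and M. Teboulle. A proximal-based decomposition method for convex minimization problems. \emph{Math. Program.}, 64:81--101, 1994.
\bibitem{ckmst} P. Christiano, J. Kelner, A. Madry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{STOC}, 2011.
\bibitem{dw} G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. \emph{Oper. Res.}, 8:101--111, 1960.
\bibitem{dk} J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
\bibitem{ea} M. El Tonbari and S. Ahmed. Consensus-based Dantzig-Wolfe decomposition. arXiv:1905.03309, 2019.
\bibitem{gk} M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. \emph{Math. Oper. Res.}, 21:321--340, 1996.
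\bibitem{hy} B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. \emph{SIAM J. Numer. Anal.}, 50:700--709, 2012.
\bibitem{jt} A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.
\bibitem{ky} P. Klein and N. E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. arXiv:cs/0205046, 2002.
\bibitem{mrwz} M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. In \emph{ICALP}, 2016.
\bibitem{nw} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22:211--219, 1993.
\bibitem{pst} S. A. Plotkin, D. B. Shmoys, and \'E. Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Math. Oper. Res.}, 20:257--301, 1995.
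\bibitem{pc} T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In \emph{ICCV}, 2011.
\bibitem{sherman} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.
\bibitem{vaidya} P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.}, 73:291--341, 1996.
\bibitem{vh} B. von Hohenbalken. Simplicial decomposition in nonlinear programming algorithms. \emph{Math. Program.}, 13:49--68, 1977.
\bibitem{young} N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In \emph{FOCS}, 2001.
\end{thebibliography}
\end{document}
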